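\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,cite,hyperref,indentfirst}

\newcommand{\dd}{\operatorname{d}\!}
\newcommand{\ds}{\operatorname{d}\! s}
\newcommand{\dw}{\operatorname{d}\! W}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmo}{L^{2,\mathrm{bmo}}_{\mathbb F}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
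\theoremstyle{definition}
\newtheorem{prob}{Problem}

\title{The Large-Population Limit of Indefinite Mean-Field LQ Control with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a mean-field linear-quadratic control problem with random coefficients is the limit of the corresponding $N$-agent problems. The matrix coefficients are bounded and adapted to each agent's own Brownian motion, the agents interact through their mean state, and the weights may be indefinite. Uniform convexity of the mean-field problem is not enough: every $N$-agent value may equal $-\infty$. We prove that the modulus of convexity of the $N$-agent problem converges to the infimum of the moduli of the mean-field problems obtained by restarting at any time and changing the law of the past. If this infimum is positive, the values converge at the rate $1/N$. If it is negative, they equal $-\infty$ for all large $N$. When the control energy is limited to $e^{\alpha N}$, the infimum over changes of law with relative entropy at most $\alpha$ decides, whenever it is nonzero, between convergence to the mean-field value and divergence to $-\infty$. For a terminal mean-field cost, the criteria are expressed through a single matrix-valued process.
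\end{abstract}

\section{Introduction}\label{sec:intro}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$, realized on the completed Wiener space $(\Omega,\mathcal F,\PP)$, and let $\mathbb F=\{\mathcal F_t\}$ be its augmented filtration. We consider the $\R^n$-valued stochastic differential equation (SDE)
\begin{equation}\label{state}
\dd X=\{AX+\bar A\,\E[X]+Bu+a\}\ds+\{CX+\bar C\,\E[X]+Du+b\}\dw,\qquad X(0)=x,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(u):=\E\bigg\{\int_0^T f\big(s,X(s),\E[X(s)],u(s)\big)\ds+g\big(X(T),\E[X(T)]\big)\bigg\}.
\end{equation}
Here $x\in\R^n$ is fixed, $f$ and $g$ are quadratic, and all coefficients may be random. No sign condition is imposed. The admissible control set is $\mathcal U:=L^2_{\mathbb F}(0,T;\R^m)$, and the mean-field linear-quadratic (LQ) problem reads as follows.

\begin{prob}\label{MF}
Find $\bar u\in\mathcal U$ such that $J(\bar u)=V:=\inf_{u\in\mathcal U}J(u)$.
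\end{prob}

{\bf Problem \ref{MF}} is commonly interpreted as the problem of a planner who controls a large population. To formulate the latter, let $W^1,\dots,W^N$ be independent Brownian motions with joint augmented filtration $\mathbb F^N$. For a random variable or process $\phi$ on $\Omega$, write $\phi^i$ for its copy evaluated along $W^i$. Agent $i$ has the state
\begin{equation}\label{Nstate}
\dd X^i=\{A^iX^i+\bar A^i\sM X+B^iu^i+a^i\}\ds+\{C^iX^i+\bar C^i\sM X+D^iu^i+b^i\}\dw^i,\qquad X^i(0)=x,
\end{equation}
where $\sM X:=\frac1N\sum_jX^j$. The control $u=(u^1,\dots,u^N)$ is an arbitrary element of $\mathcal U_N:=L^2_{\mathbb F^N}(0,T;\R^{mN})$, and the social cost is
\begin{equation}\label{Ncost}
J_N(u):=\frac1N\sum_{i=1}^N\E\bigg\{\int_0^Tf^i(s,X^i,\sM X,u^i)\ds+g^i\big(X^i(T),\sM X(T)\big)\bigg\}.
\end{equation}

\begin{prob}\label{NP}
Given a budget $K\in(0,\infty]$, find
\[
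V_N(K):=\inf\big\{J_N(u):\ u\in\mathcal U_N,\ \mathcal E(u)\leq K\text{ a.s.}\big\},
\qquad \mathcal E(u):=\frac1N\sum_{i=1}^N\int_0^T|u^i|^2\ds .
\]
\end{prob}

We write $V_N:=V_N(\infty)$. Let $J_N^0$ be the homogeneous quadratic part of $J_N$. Its \textbf{modulus of convexity} is
\[
\gamma_N:=\inf\big\{J^0_N(u):\ u\in\mathcal U_N,\ \E[\mathcal E(u)]=1\big\}.
\]
We call {\bf Problem \ref{NP}} \textbf{asymptotically solvable} if $\liminf_N\gamma_N>0$. This is an open-loop counterpart of the notion of Huang and Yang \cite{HY}, which is phrased through uniform bounds on Riccati equations.

With random coefficients, the two problems may have little in common. Take $n=m=1$, $T=2$ and
\begin{equation}\label{ex1}
\dd X=\one_{[1,2]}u\ds,\qquad J(u)=\E\bigg\{\int_0^2u^2\ds+GX(2)^2\bigg\}-\theta\,(\E[X(2)])^2,
\end{equation}
where $G=3$ if $W(1)>0$ and $G=11$ otherwise. We shall see that $J$ is uniformly convex exactly when $\theta<6$. Now let every agent use $u^i=\one_{[1,2]}$ on the event $\{G^1=\dots=G^N=3\}$, and $u^i=0$ elsewhere. Then $J^0_N(u)=2^{-N}(4-\theta)$. Thus for $4<\theta<6$, {\bf Problem \ref{MF}} has a unique optimal control while $V_N=-\infty$ for every $N$.

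LQ control with random coefficients goes back to Bismut \cite{Bis}. The associated stochastic Riccati equation (SRE), a backward stochastic differential equation (BSDE), was solved by Tang \cite{Tang} and by Kohlmann and Tang \cite{KT} under positivity conditions. Sun, Xiong and Yong \cite{SXY} solved it under uniform convexity alone.

Mean-field LQ problems with deterministic coefficients were treated by Yong \cite{Yong} and Sun \cite{Sun}. For random coefficients, Xiong and Xu \cite{XX} introduced an extended Lagrange multiplier method, and Wei and Yong \cite{WY} recently developed an operator-valued Riccati theory under positivity conditions. Our starting point is the work of Shao, Xu and Zhang \cite{SXZ} on a terminal cost $\langle\bar G\,\E[X(T)],\E[X(T)]\rangle$. They construct a constant matrix $\Psi$ from linear BSDEs and prove solvability when $\bar G+\Psi^{-1}>0$, which allows $\bar G$ to be negative. Example \eqref{ex1} satisfies this condition for $\theta<6$. All these results concern {\bf Problem \ref{MF}} itself.

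The passage from $N$ agents to the limit has its own literature. General limit theorems are due to Lacker \cite{Lac} and Djete, Possama\"i and Tan \cite{DPT}, and rates can be found in \cite{CDJS,Mun}. Their growth conditions exclude indefinite quadratic costs. For LQ models see Huang, Caines and Malham\'e \cite{HCM} and Bayraktar and Jian \cite{BJ}. The closest result is that of Huang and Yang \cite{HY}. For constant coefficients, indefinite weights and a common noise, they show that asymptotic solvability is equivalent to the solvability of two limiting Riccati differential equations. We know of no criterion for indefinite problems whose coefficients depend on the individual noises.

This paper gives such a criterion. We assume only that the matrix coefficients are bounded and that the remaining data are square integrable. For $\alpha\in[0,\infty]$, let $\gamma(\alpha)$ be the infimum of the moduli of convexity of {\bf Problem \ref{MF}}, restarted at any time $t$ after the law of the past $\mathcal F_t$ has been changed at a relative entropy of at most $\alpha$; see \eqref{gamma}. The function $\gamma$ is continuous and nonincreasing, and $\gamma(0)$ is the modulus of {\bf Problem \ref{MF}}.

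\textbf{First}, we prove in Theorem \ref{main1} that
\[
\lim_{N\to\infty}\gamma_N=\gamma(\infty).
\]
Hence asymptotic solvability is equivalent to $\gamma(\infty)>0$. In that case $|V_N-V|=O(1/N)$, and independent copies of $\bar u$ are optimal up to $O(1/N)$. If $\gamma(\infty)<0$, then $V_N=-\infty$ for all large $N$.

\textbf{Second}, we find the budget at which the mean-field approximation breaks down. By Theorem \ref{main2}, for $0<\alpha<\infty$,
\[
V_N(e^{\alpha N})\to V\ \text{ if }\gamma(\alpha)>0,\qquad V_N(e^{\alpha N})\to-\infty\ \text{ if }\gamma(\alpha)<0.
\]
If $\gamma$ has a single zero $\alpha_c$ and $0<\alpha_c<\alpha$, then $V_N(e^{\alpha N})=-e^{(\alpha-\alpha_c+o(1))N}$.

\textbf{Finally}, for a terminal mean-field cost, Theorem \ref{criterion} gives the sign of $\gamma(\alpha)$ in terms of a matrix process $\Psi(t)$ whose initial value is the matrix of \cite{SXZ}. For asymptotic solvability, their inequality has to hold uniformly over all times and all mixtures of the possible values of $\Psi(t)$.

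The main difficulty is the lower bound on $J_N^0$. A quadratic functional is scale invariant, so an event cannot be discarded just because it is rare, and the law of large numbers does not suffice. For a terminal mean-field cost we complete squares with the empirical average of the processes $\Psi^i(t)$. We then reduce the general problem, up to an arbitrarily small error, to one with a terminal mean-field cost in a higher dimension. The role of rare events resembles their role in the theory of random Schr\"odinger operators, whose spectrum is determined by the support of the disorder \cite{KS}.

Section \ref{pre} contains the assumptions and introduces the restarted problems. Section \ref{sol} proves the results. Section \ref{examples} works out two examples, and Section \ref{conclude} concludes.

\section{Preliminaries and Bridge problems}\label{pre}

\subsection{Notation and spaces}

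We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive semidefinite matrices, $|\cdot|$ for the Frobenius norm, and $\E_t:=\E[\,\cdot\,|\mathcal F_t]$. A symmetric matrix process is uniformly positive if it dominates a positive constant multiple of the identity. The spaces $L^\infty_{\mathbb F}$ and $L^2_{\mathbb F}$ consist of the bounded and the square integrable progressively measurable processes. The letter $c$ denotes a positive constant that may change from line to line. It never depends on $N$ or on the control.

The space $\bmo$ consists of those $\phi\in L^2_{\mathbb F}$ for which the process $\E_t\int_t^T|\phi|^2\ds$ is bounded. We use two standard facts about it.
\begin{itemize}
\item[(B1)] If $\phi\in\bmo$, then $\E\int_0^T|\phi|^2|Y|^2\ds\leq c\,\E\sup_s|Y(s)|^2$ for all continuous adapted $Y$. This follows by integrating by parts against the running maximum of $|Y|^2$. The same constant works for $\phi^i$ and $\mathbb F^N$-adapted $Y$, because $\E[\int_t^T|\phi^i|^2\ds\,|\,\mathcal F^N_t]$ is a copy of $\E_t\int_t^T|\phi|^2\ds$.
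\item[(B2)] Let $Y$ be a bounded It\^o process, $\dd Y=\beta\ds+Z\dw$. If $2\langle Y,\beta\rangle\geq-\frac12|Z|^2-|\phi|^2$ for some $\phi\in\bmo$, then $Z\in\bmo$. This follows from It\^o's formula for $|Y|^2$ and localization.
\end{itemize}

\subsection{Assumptions on the coefficients}

The following two assumptions are in force throughout.

\begin{assumption}\label{A1}
$A,\bar A,C,\bar C\in L^\infty_{\mathbb F}(0,T;\R^{n\times n})$, $B,D\in L^\infty_{\mathbb F}(0,T;\R^{n\times m})$ and $a,b\in L^2_{\mathbb F}(0,T;\R^n)$.
\end{assumption}

\begin{assumption}\label{A2}
The costs have the form
\[
f(s,x,y,u)=f^0(s,x,y,u)+\langle q(s),(x,y,u)\rangle,\qquad g(x,y)=g^0(x,y)+\langle\xi,(x,y)\rangle .
\]
Here $f^0$ is a quadratic form in $(x,y,u)$ with coefficients in $L^\infty_{\mathbb F}$, and $g^0$ is a quadratic form in $(x,y)$ with bounded $\mathcal F_T$-measurable coefficients. Moreover $q\in L^2_{\mathbb F}$, and $\xi$ is $\mathcal F_T$-measurable and square integrable.
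\end{assumption}

The \emph{homogeneous} state and cost are obtained by setting $x,a,b,q,\xi$ equal to zero. In particular $J_N^0$ is the homogeneous version of \eqref{Ncost}.

\subsection{Bridge problems}

A \textbf{tilt} is a pair $(t,\rho)$, where $t\in[0,T)$ and $\rho>0$ is $\mathcal F_t$-measurable, with $\E[\rho]=1$ and with $\rho$ and $1/\rho$ bounded. Let $\E^\rho$ be the expectation under $\PP^\rho:=\rho\cdot\PP$, and set $\Ent(\rho):=\E[\rho\log\rho]$. Under $\PP^\rho$ the increments of $W$ after $t$ are still Brownian and independent of $\mathcal F_t$. Let $\mathcal U^t$ be the set of controls in $\mathcal U$ that vanish on $[0,t)$.

\begin{prob}\label{TP}
Given a tilt $(t,\rho)$, let $J^0_{t,\rho}$ be the homogeneous cost defined by \eqref{state} and \eqref{cost} with every $\E$ replaced by $\E^\rho$. Find
\[
\gamma_{t,\rho}:=\inf\Big\{J^0_{t,\rho}(u):\ u\in\mathcal U^t,\ \E^\rho\int_0^T|u|^2\ds=1\Big\}.
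\]
\end{prob}

These problems form the bridge between {\bf Problems \ref{MF}} and {\bf\ref{NP}}. Define
\begin{equation}\label{gamma}
\gamma(\alpha):=\inf\big\{\gamma_{t,\rho}:\ (t,\rho)\text{ is a tilt and }\Ent(\rho)\leq\alpha\big\},\qquad\alpha\in[0,\infty].
\end{equation}
Since $\mathcal U^t\subset\mathcal U$, we have $\gamma(0)=\gamma_{0,1}$. So $\gamma(0)>0$ means that $J$ is uniformly convex, and then {\bf Problem \ref{MF}} has a unique optimal control.

We treat {\bf Problems \ref{NP}} and {\bf\ref{TP}} with one notation.
\begin{itemize}
\item In the \emph{tilted setting}, $\sM:=\E^\rho$ and $\sE:=\E^\rho$, and all inputs vanish before $t$.
\item In the \emph{$N$-agent setting}, a symbol $\phi$ stands for a family $(\phi^1,\dots,\phi^N)$, and equations are read agent by agent. We put $\sM\phi:=\frac1N\sum_i\phi^i$ and $\sE\phi:=\E[\sM\phi]$.
\end{itemize}
In both settings we write $\|\phi\|^2:=\sE\int_0^T|\phi|^2\ds$, and we have
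\begin{equation}\label{proj}
\sE|\sM\phi|^2\leq\sE|\phi|^2,\qquad \sE\langle\phi,\sM\phi'\rangle=\sE\langle\sM\phi,\sM\phi'\rangle .
\end{equation}
By \eqref{proj} and the inequalities of Burkholder--Davis--Gundy and Gronwall, the solution of
\[
\dd X=\{AX+\bar A\sM X+\phi\}\ds+\{CX+\bar C\sM X+\phi'\}\dw,\qquad X(0)=0,
\]
satisfies
\begin{equation}\label{est2}
\sE\sup_s|X(s)|^2\leq c\,(\|\phi\|^2+\|\phi'\|^2),
\end{equation}
with $c$ independent of $N$ and of the tilt. In particular, the numbers $\gamma_N$ and $\gamma_{t,\rho}$ are uniformly bounded. For $u\in\mathcal U_N$ put $\|u\|_\infty^2:=\esssup\mathcal E(u)$. Since the Burkholder--Davis--Gundy constants for Euclidean norms do not depend on the dimension, the homogeneous $N$-agent state also satisfies
\begin{equation}\label{estp}
\E\sup_s\big(\sM|X(s)|^2\big)^p\leq c_p\|u\|_\infty^{2p},\qquad p\geq1 .
\end{equation}

\begin{lemma}\label{cont}
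The function $\gamma$ is nonincreasing and continuous on $[0,\infty]$.
\end{lemma}

\begin{proof}
Monotonicity is clear. Let $\pi_\rho\phi:=\sqrt\rho\,\E[\sqrt\rho\,\phi]$, an orthogonal projection in $L^2(\PP)$. The substitution $(X,u)\mapsto\sqrt\rho\,(X,u)$ turns {\bf Problem \ref{TP}} into the same problem under $\PP$, with the mean of the state replaced by $\pi_\rho X$. For two tilts at the same time, the operator norm of $\pi_\rho-\pi_{\rho'}$ is at most
$2(\E|\sqrt\rho-\sqrt{\rho'}|^2)^{1/2}\leq2(\E|\rho-\rho'|)^{1/2}$. Gronwall's inequality therefore gives
\[
|\gamma_{t,\rho}-\gamma_{t,\rho'}|\leq c\,(\E|\rho-\rho'|)^{1/2},
\]
with $c$ independent of the tilts.

For $\rho'=(1-\epsilon)\rho+\epsilon$ we have $\Ent(\rho')\leq(1-\epsilon)\Ent(\rho)$. Hence $\gamma((1-\epsilon)\alpha)\leq\gamma(\alpha)+c\sqrt\epsilon$, which proves continuity on $(0,\infty)$. The choice $\rho'=1$ and Pinsker's inequality give continuity at $0$. Continuity at $\infty$ holds because every tilt has finite entropy.
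\end{proof}

\begin{remark}\label{determ}
If the matrix coefficients and the forms $f^0,g^0$ are deterministic, then $\gamma$ is constant. Indeed, the past then enters {\bf Problem \ref{TP}} only as an independent source of randomness. For $t>0$ it is an atomless standard probability space under both $\PP^\rho$ and $\PP$, and any two such spaces are isomorphic. So $\gamma_{t,\rho}=\gamma_{t,1}\geq\gamma(0)$.
\end{remark}

\section{Solution to Problem \ref{NP} for large $N$}\label{sol}

Subsection \ref{gram} solves {\bf Problem \ref{TP}} for a terminal mean-field cost. Subsection \ref{bounds} uses this special case to bound $J_N^0$ in general. Subsection \ref{limit} derives the limit theorems.

\subsection{The conditional Gramian for a terminal mean-field cost}\label{gram}

We say that the problem is of \textbf{terminal type} if $\bar A=\bar C=0$ and
\[
f^0=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle,\qquad g^0=\langle Gx,x\rangle+\langle\bar Gy,y\rangle,
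\]
where $Q,R,G$ are symmetric and $\bar G\in\mathbb S^n$ is constant. This class contains the model of \cite{SXZ}, and we work within it throughout this subsection. Let $J^{\rm ind}$ be the homogeneous cost of {\bf Problem \ref{MF}} with the $\bar G$-term deleted.

\begin{assumption}\label{A3}
There is $\delta>0$ such that $J^{\rm ind}(u)\geq\delta\,\E\int_0^T|u|^2\ds$ for all $u\in\mathcal U$.
\end{assumption}

\begin{lemma}\label{indiv}
If $\gamma(0)>0$, then {\bf Assumption \ref{A3}} holds.
\end{lemma}

\begin{proof}
Let $u\in\mathcal U^t$ with $t>0$, and let $X$ be its homogeneous state. Split $\Omega$ into events $F_1,\dots,F_j\in\mathcal F_t$ of probability $1/j$. The state of $\one_{F_l}u$ is $\one_{F_l}X$, and $|\E[\one_{F_l}X(T)]|^2\leq j^{-1}\E[\one_{F_l}|X(T)|^2]$. Hence
\[
\gamma(0)\,\E\int_0^T|u|^2\ds\leq\sum_{l=1}^jJ^0_{0,1}(\one_{F_l}u)\leq J^{\rm ind}(u)+\frac{|\bar G|}{j}\,\E|X(T)|^2 .
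\]
Let $j\to\infty$, and note that $\bigcup_{t>0}\mathcal U^t$ is dense in $\mathcal U$.
\end{proof}

Consider the SRE
\begin{equation}\label{SRE}
\dd P=-\big\{PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-\Theta^\top\mathcal R\Theta\big\}\ds+\Lambda\dw,\qquad P(T)=G,
\end{equation}
where $\mathcal R:=R+D^\top PD$ and $\Theta:=-\mathcal R^{-1}(B^\top P+D^\top PC+D^\top\Lambda+S)$. We quote the following result from Sun, Xiong and Yong \cite[Section 6]{SXY}.

\begin{proposition}\label{quoted}
Under {\bf Assumption \ref{A3}}, SRE \eqref{SRE} has an $\mathbb S^n\times\mathbb S^n$-valued solution such that $P$ is bounded and continuous, $\Lambda\in L^2_{\mathbb F}$, and $\mathcal R$ is uniformly positive. For every initial state, the LQ problem with data $A,B,C,D,Q,S,R,G$ has a unique optimal control in $\mathcal U$, and this control satisfies $u=\Theta X$.
\end{proposition}

Fix this solution, and put $\hat A:=A+B\Theta$ and $\hat C:=C+D\Theta$. Let $\Phi$ solve
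\[
\dd\Phi=\hat A\Phi\ds+\hat C\Phi\dw,\qquad\Phi(0)=I_n .
\]
The coefficients are a.s.\ square integrable in time, so $\Phi$ exists and is invertible. Its columns are optimal states. Hence $\Theta\Phi\in L^2_{\mathbb F}$ and $\E\sup_s|\Phi(s)|^2<\infty$. Define
\[
H(t):=\E_t[\Phi(T)]\,\Phi(t)^{-1}.
\]
This is an It\^o process and $H\Phi$ is a martingale, so for some process $\Gamma$,
\begin{equation}\label{Heq}
\dd H=-(H\hat A+\Gamma\hat C)\ds+\Gamma\dw,\qquad H(T)=I_n .
\end{equation}
The \textbf{conditional Gramian} is the process $\Psi$ given by
\begin{equation}\label{Psi}
\Psi(t):=\E_t\int_t^Tkk^\top\ds,\qquad k:=(HB+\Gamma D)\mathcal R^{-1/2}.
\end{equation}
The rows of \eqref{Heq} are the homogeneous BSDEs of \cite{SXZ}, and $\Psi(0)$ is the matrix called $\Psi$ there.

\begin{lemma}\label{structure}
Under {\bf Assumption \ref{A3}}, the following statements hold.
\begin{enumerate}
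\item[(a)] $H$ is bounded, and $\Lambda,\Theta,\Gamma,k\in\bmo$. The process $\Psi$ is bounded and continuous, and $\dd\Psi=-kk^\top\ds+\Xi\dw$ with $\Xi\in\bmo$.
\item[(b)] In either setting, let $X$ be the homogeneous state of $u$, and put $v:=\mathcal R^{1/2}(u-\Theta X)$ and $\zeta:=\Gamma X+H(CX+Du)$. Then $\|v\|+\|\zeta\|\leq c\|u\|$,
\begin{equation}\label{HX}
\dd\,(HX)=kv\ds+\zeta\dw,
\end{equation}
and the homogeneous cost equals $\|v\|^2+\sE\langle\bar G\sM X(T),\sM X(T)\rangle$.
\item[(c)] In the tilted setting, $u\mapsto v$ is a bijection of $\mathcal U^t$, and $\delta\|u\|^2\leq\|v\|^2\leq c\|u\|^2$ with $c$ independent of the tilt.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: completion of squares.} Choose a constant $c_0$ with $P+c_0I_n\geq0$. The drift of $P$ is the positive semidefinite matrix $\Theta^\top\mathcal R\Theta$ plus a term bounded by $c(1+|\Lambda|)$. Thus (B2) applies to $P+c_0I_n$, and $\Lambda,\Theta\in\bmo$. For any square integrable state-control pair, It\^o's formula gives
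\begin{equation}\label{square}
\dd\,\langle PX,X\rangle+f^0\ds=|v|^2\ds+\langle\Lambda X+2P(CX+Du),X\rangle\dw .
\end{equation}
By (B1), $v$ is square integrable and the quadratic variation of the last term has an integrable square root. That term is therefore a martingale.

\emph{Step 2: proof of (a).} Fix $t<T$, a unit vector $e$, and $F\in\mathcal F_t$ on which $\Phi(t)^{-1}$ is bounded. On $[t,T]$ put $X:=\one_F\Phi\Phi(t)^{-1}e$ and $u:=\Theta X$, and let $U^2:=\E\int_t^T|u|^2\ds<\infty$. By \eqref{square}, the cost of this pair without the $\bar G$-term is $\E[\one_F\langle P(t)e,e\rangle]\leq c\,\PP(F)$. Splitting $X$ into the responses to $u$ and to the initial state, we see that the same cost is at least $\delta U^2-cU\PP(F)^{1/2}-c\,\PP(F)$. Hence $U^2\leq c\,\PP(F)$, and so $\E|X(T)|^2\leq c\,\PP(F)$. As $F$ is arbitrary,
\[
|H(t)e|^2\leq\E_t|\Phi(T)\Phi(t)^{-1}e|^2\leq c,
\]
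with $c$ independent of $t$. Now (B2), applied to \eqref{Heq} with $\phi=c(1+|\Theta|)$, gives $\Gamma,k\in\bmo$. Thus $\Psi$ is bounded. Martingale representation yields $\Xi$, and (B2) with $\phi=c|k|$ gives $\Xi\in\bmo$.

\emph{Step 3: proof of (b).} The state equation can be written as
\begin{equation}\label{closed}
\dd X=(\hat AX+B\mathcal R^{-1/2}v)\ds+(\hat CX+D\mathcal R^{-1/2}v)\dw,\qquad X(0)=0 .
\end{equation}
Together with \eqref{Heq}, this gives \eqref{HX}. The formula for the cost follows from \eqref{square}. The bound on $v$ and $\zeta$ follows from (B1) and \eqref{est2}. In the tilted setting we apply these under $\PP$ to the control $\sqrt\rho\,u$.

\emph{Step 4: proof of (c).} Under $\PP$ we have $\E\int_0^T|v|^2\ds=J^{\rm ind}(u)$. So $u\mapsto v$ is injective on $\mathcal U$ and has closed range. Given $v\in\mathcal U$, let $X$ be the continuous solution of \eqref{closed}, and put $u:=\Theta X+\mathcal R^{-1/2}v$ and
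\[
\tau_j:=T\wedge\inf\Big\{t:\ \int_0^t|u|^2\ds+|\Phi(t)^{-1}X(t)|\geq j\Big\}.
\]
The control equal to $u$ up to $\tau_j$ and to $\Theta\Phi\Phi(\tau_j)^{-1}X(\tau_j)$ afterwards lies in $\mathcal U$. Its image is $v\one_{[0,\tau_j]}$, which converges to $v$. So the map is onto. By uniqueness for \eqref{closed}, $u\in\mathcal U^t$ if and only if $v\in\mathcal U^t$. The inequalities under $\PP^\rho$ again follow by considering $\sqrt\rho\,u$.
\end{proof}

For $\psi\in\mathbb S^n_+$ and $\alpha\in[0,\infty]$, define
\begin{align*}
\mu(\psi)&:=\min\big\{1,\ \lambda_{\min}(I_n+\psi^{1/2}\bar G\psi^{1/2})\big\},\\
\mathcal C_\alpha&:=\text{the closure of }\big\{\E[\rho\Psi(t)]:\ (t,\rho)\text{ is a tilt and }\Ent(\rho)\leq\alpha\big\}.
\end{align*}
The function $\mu$ is continuous, and $\mathcal C_\alpha$ is a compact subset of $\mathbb S^n_+$. For invertible $\psi$, the inequality $\mu(\psi)>0$ means $\bar G+\psi^{-1}>0$. We work with $\mu$ because $\Psi(t)$ may be singular. The next lemma locates the empirical Gramian $\sM\Psi=\frac1N\sum_i\Psi^i$.

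\begin{lemma}\label{LD}
Let {\bf Assumption \ref{A3}} hold. Almost surely, $\sM\Psi(t)\in\mathcal C_\infty$ for all $t\in[0,T]$. For $\alpha\in(0,\infty)$ and $\eta>0$,
\[
\limsup_{N\to\infty}\frac1N\log\PP\Big(\sup_t\dist(\sM\Psi(t),\mathcal C_\alpha)>2\eta\Big)\leq-\alpha .
\]
\end{lemma}

\begin{proof}
Fix $t<T$. Up to a null set, split $\Omega$ into events $F_1,\dots,F_j\in\mathcal F_t$, of probabilities $p_l>0$, on each of which $\Psi(t)$ oscillates by at most $\eta$. Let $\hat p_l$ be the fraction of agents with $W^i\in F_l$. For each value of $\hat p$, the density $\rho:=\sum_l(\hat p_l/p_l)\one_{F_l}$ satisfies
\[
\Ent(\rho)=\sum_l\hat p_l\log\frac{\hat p_l}{p_l},\qquad \E[\rho\Psi(t)]=\sum_l\hat p_l\,\E[\Psi(t)\,|\,F_l].
\]
The last matrix is within $\eta$ of $\sM\Psi(t)$. It lies in $\mathcal C_\alpha$ whenever $\Ent(\rho)\leq\alpha\leq\infty$, as we see by approximating $\rho$ with $(1-\epsilon)\rho+\epsilon$. Taking $\alpha=\infty$ and $\eta\to0$, and using the continuity of paths, we obtain the first claim.

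For finite $\alpha$, the method of types \cite[Section 2.1.1]{DZ} bounds the probability of $\{\Ent(\rho)>\alpha\}$ by $(N+1)^je^{-\alpha N}$. Therefore
\begin{equation}\label{types}
\PP\big(\dist(\sM\Psi(t),\mathcal C_\alpha)>\eta\big)\leq(N+1)^je^{-\alpha N}.
\end{equation}
The variables $\omega_h:=\sup_{|s-t|\leq h}|\Psi(s)-\Psi(t)|$ are uniformly bounded and tend to zero a.s.\ as $h\to0$. Choose $h$ with $\E\exp((\alpha+1)\omega_h/\eta)\leq e$. Then Markov's inequality gives $\PP(\sM\omega_h>\eta)\leq e^{-\alpha N}$. It remains to apply \eqref{types} on a finite grid of mesh $h$.
\end{proof}

\begin{theorem}\label{criterion}
Let {\bf Assumptions \ref{A1}} and {\bf\ref{A2}} hold, and let the problem be of terminal type. If {\bf Assumption \ref{A3}} fails, then $\gamma\leq0$. If it holds, then for every $\alpha\in[0,\infty]$,
\[
\operatorname{sign}\gamma(\alpha)=\operatorname{sign}\min_{\psi\in\mathcal C_\alpha}\mu(\psi).
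\]
If in addition $\bar G\leq0$, then $\gamma(\infty)>0$ if and only if the process $I_n-(-\bar G)^{1/2}\Psi(-\bar G)^{1/2}$ is uniformly positive.
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{indiv}. Fix a tilt, give $\mathcal U^t$ the norm $\|\cdot\|$, and define $\mathcal Lv:=\E^\rho\int_t^Tkv\ds$. By Lemma \ref{structure}(b), $\E^\rho[X(T)]=\mathcal Lv$ and
\[
J^0_{t,\rho}(u)=\|v\|^2+\langle\bar G\mathcal Lv,\mathcal Lv\rangle,\qquad \mathcal L\mathcal L^*=\E[\rho\Psi(t)]=:\psi .
\]
The operator $\mathcal L^*\bar G\mathcal L$ has finite rank, acts on an infinite-dimensional space, and has the same nonzero eigenvalues as $\psi^{1/2}\bar G\psi^{1/2}$. Hence the minimum of the cost over $\|v\|=1$ is $\mu(\psi)$. By Lemma \ref{structure}(c), $\gamma_{t,\rho}$ lies between $\delta\mu(\psi)$ and $c\mu(\psi)$. Taking the infimum over tilts proves the second claim.

If $\bar G\leq0$, then $\mu(\psi)=\lambda_{\min}(I_n-(-\bar G)^{1/2}\psi(-\bar G)^{1/2})$ is concave in $\psi$. So a uniform lower bound on $\mu(\Psi(t))$ extends to $\mathcal C_\infty$. The converse follows from Lemma \ref{LD} with $N=1$.
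\end{proof}

\subsection{Bounds on the $N$-agent cost}\label{bounds}

We begin with the lower bound for problems of terminal type.

\begin{proposition}\label{lowerT}
Suppose that the problem is of terminal type and that $\gamma(\alpha)>0$ for some $\alpha\in(0,\infty]$. Then there are events $\mathcal B_N$ such that, for all $u\in\mathcal U_N$ with homogeneous state $X$,
\begin{equation}\label{lowT}
J_N^0(u)\geq-\frac cN\|u\|^2-c\,\E\Big[\one_{\mathcal B_N}\sup_s\sM|X(s)|^2\Big].
\end{equation}
If $\alpha=\infty$, then $\PP(\mathcal B_N)=0$. Otherwise $\limsup_N\frac1N\log\PP(\mathcal B_N)\leq-\alpha$.
\end{proposition}

\begin{proof}
By Theorem \ref{criterion}, {\bf Assumption \ref{A3}} holds and $2\mu_0:=\min_{\mathcal C_\alpha}\mu>0$. Set
\[
\tau:=T\wedge\inf\{t:\ \mu(\sM\Psi(t))\leq\mu_0\},\qquad\mathcal B_N:=\{\tau<T\}.
\]
The claims about $\PP(\mathcal B_N)$ follow from Lemma \ref{LD}, since $\mu$ is uniformly continuous on bounded sets.

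The process $\sM\Psi$ starts at $\Psi(0)\in\mathcal C_\alpha$. Up to time $\tau$ it stays in a compact set, independent of $N$, on which $\det(I_n+\bar G\psi)\geq\mu_0^n$. Near this set the symmetric matrix
\[
\Pi(\psi):=(I_n+\bar G\psi)^{-1}\bar G
\]
is bounded and smooth, and
\[
\Pi(\psi+\chi)=\Pi-\Pi\chi\Pi+\Pi\chi\Pi\chi\Pi+O(|\chi|^3).
\]
Let $z:=\sM[HX]$. By Lemma \ref{structure},
\[
\dd z=\sM[kv]\ds+\frac1N\sum_i\zeta^i\dw^i,\qquad
\dd\,(\sM\Psi)=-\sM[kk^\top]\ds+\frac1N\sum_i\Xi^i\dw^i .
\]
On $[0,\tau]$ write $\Pi=\Pi(\sM\Psi)$ and $\lambda:=\Pi z$. It\^o's formula gives
\begin{align*}
\dd\,\langle\Pi z,z\rangle+\sM|v|^2\ds
={}&\sM|v+k^\top\lambda|^2\ds+\frac1N\,\sM\langle\Pi(\zeta-\Xi\lambda),\zeta-\Xi\lambda\rangle\ds\\
&+\frac1N\sum_i\langle2\zeta^i-\Xi^i\lambda,\lambda\rangle\dw^i .
\end{align*}
We have $|\lambda|^2\leq c|z|^2\leq c\,\sM|X|^2$. Hence (B1), \eqref{est2} and Lemma \ref{structure}(b) yield
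\[
\sE\int_0^\tau\big(|\zeta|^2+|\Xi\lambda|^2\big)\ds\leq c\|u\|^2 .
\]
These bounds also show that the stopped stochastic integral is a martingale. Since $z(0)=0$, we obtain
\begin{equation}\label{sub}
\E\Big[\int_0^\tau\sM|v|^2\ds+\langle\Pi z,z\rangle(\tau)\Big]\geq-\frac cN\|u\|^2 .
\end{equation}
By Lemma \ref{structure}(b), $J_N^0(u)=\E[\int_0^T\sM|v|^2\ds+\langle\bar Gz(T),z(T)\rangle]$. Outside $\mathcal B_N$, this integrand equals the one in \eqref{sub}, because $\Psi(T)=0$. On $\mathcal B_N$, it is at least the one in \eqref{sub} minus $c\sup_s|z(s)|^2$. This proves \eqref{lowT}.
\end{proof}

We now return to the general problem. The works \cite{XX,SXZ} freeze the mean and enforce the resulting constraint with a multiplier. We instead let each agent choose a substitute for the mean, and we penalize its distance from finitely many averages of the state. The penalized problem is of terminal type in both settings.

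\begin{proposition}\label{lower}
Let $\alpha\in(0,\infty]$, $r<\gamma(\alpha)$ and $0<\beta<\alpha$. For all large $N$ and all $u\in\mathcal U_N$,
\[
J^0_N(u)\geq r\|u\|^2\quad\text{if }\alpha=\infty,\qquad
J^0_N(u)\geq r\|u\|^2-e^{-\beta N}\|u\|_\infty^2\quad\text{if }\alpha<\infty .
\]
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1]$ with $5\epsilon\leq\gamma(\alpha)-r$. The parameters $\kappa\geq1$ and $h=T/L$, $L\in\mathbb N$, will be chosen below. In Steps 1--3 the constants depend neither on them nor on the tilt.

\emph{Step 1: an auxiliary problem of terminal type.} Let $T_l:=[(l-1)h,lh)$ and $[\phi]_l:=h^{-1}\int_{T_l}\phi\ds$. For a control $(u,y)$ with values in $\R^m\times\R^n$, let
\[
\dd\tilde X=(A\tilde X+\bar Ay+Bu)\ds+(C\tilde X+\bar Cy+Du)\dw,\qquad\tilde X(0)=0,
\]
and put $\hat X:=\sum_l[\tilde X]_l\one_{T_l}$. In either setting define
\begin{align*}
\mathcal J(u,y)&:=\sE\Big[\int_0^Tf^0(s,\tilde X,y,u)\ds+g^0\big(\tilde X(T),[y]_L\big)\Big],\\
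\mathcal P(u,y)&:=\|y-\sM\hat X\|^2+\sE\big|[y]_L-\sM\tilde X(T)\big|^2,\\
\tilde J(u,y)&:=\mathcal J(u,y)+\kappa\mathcal P(u,y)-(r+2\epsilon)\|u\|^2 .
\end{align*}
By \eqref{proj},
\begin{align*}
\mathcal P=\|y\|^2+\sE\big|[y]_L\big|^2
&+h\sum_{l=1}^L\sE\Big[\big|\sM[\tilde X]_l\big|^2-2\big\langle\sM[y]_l,\sM[\tilde X]_l\big\rangle\Big]\\
&+\sE\Big[\big|\sM\tilde X(T)\big|^2-2\big\langle\sM[y]_L,\sM\tilde X(T)\big\rangle\Big].
\end{align*}
Enlarge the state $\tilde X$ by the $2L$ processes $h^{-1}\int_0^\cdot\one_{T_l}\tilde X\ds$ and $h^{-1}\int_0^\cdot\one_{T_l}y\ds$. Their terminal values are $[\tilde X]_l$ and $[y]_l$. Thus $\tilde J$ is the homogeneous cost of a problem of terminal type, whose coefficients are bounded and depend neither on $N$ nor on the tilt. Let $\tilde\gamma$ be its function \eqref{gamma}.

\emph{Step 2: comparison with the original cost.} In either setting, let $X$ and $J^0(u)$ be the original homogeneous state and cost of $u$. Put
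\[
d:=y-\sM\tilde X,\qquad\Delta^2:=\|d\|^2+\sE\big|[y]_L-\sM\tilde X(T)\big|^2 .
\]
Estimate \eqref{est2} applies to $\tilde X-X$ with the inputs $\bar Ad$ and $\bar Cd$. So $(\tilde X,y,\tilde X(T),[y]_L)$ differs from $(X,\sM X,X(T),\sM X(T))$ by at most $c\Delta$ in $L^2$. Consequently
\begin{equation}\label{cmp1}
\|y\|\leq c(\|u\|+\Delta),\qquad|\mathcal J(u,y)-J^0(u)|\leq c\Delta(\|u\|+\Delta)\leq\frac\epsilon2\|u\|^2+c_\epsilon\Delta^2 .
\end{equation}
For $s,s'\in T_l$ we have $\sE|\tilde X(s)-\tilde X(s')|^2\leq c\,\sE\int_{T_l}(|\tilde X|^2+|y|^2+|u|^2)\ds$. Averaging over $s'$, integrating over $s$ and summing over $l$ gives $\|\tilde X-\hat X\|^2\leq ch(\|u\|^2+\Delta^2)$. Hence, for a constant $c_1$,
\begin{equation}\label{cmp2}
\tfrac12\Delta^2-c_1h(\|u\|^2+\Delta^2)\leq\mathcal P(u,y)\leq2\Delta^2+c_1h(\|u\|^2+\Delta^2).
\end{equation}
Choose $\kappa:=2c_\epsilon+4$, and require $c_1\kappa h\leq\epsilon/4$. For every tilt with $\Ent(\rho)\leq\alpha$, \eqref{cmp1} and \eqref{cmp2} give
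\[
\tilde J(u,y)\geq(\gamma(\alpha)-r-3\epsilon)\|u\|^2+\Delta^2\geq\epsilon\,(\|u\|^2+\Delta^2)\geq\frac{\epsilon}{c}\,(\|u\|^2+\|y\|^2).
\]
Therefore $\tilde\gamma(\alpha)>0$.

\emph{Step 3: return to $N$ agents.} Given $u\in\mathcal U_N$, take $y^i:=\sM X$ for all $i$. Then $\tilde X=X$ and $d=0$. The martingale part of $\sM X$ has quadratic variation $\frac1N\int_0^\cdot\sM|CX+\bar C\sM X+Du|^2\ds$. So for $s\in T_L$,
\[
\E|\sM X(T)-\sM X(s)|^2\leq c\,(h+1/N)\|u\|^2,
\]
and thus $\Delta^2\leq c(h+1/N)\|u\|^2$. Decrease $h$ if necessary, and then fix it, so that $(c_\epsilon+2\kappa+1)\Delta^2\leq\frac\epsilon4\|u\|^2$ for all large $N$. By \eqref{cmp1} and \eqref{cmp2},
\[
\tilde J(u,y)\leq J^0_N(u)-(r+\epsilon)\|u\|^2 .
\]

\emph{Step 4: conclusion.} Apply Proposition \ref{lowerT} to $\tilde J$. We have $\|y\|\leq c\|u\|$, and the empirical second moment of the enlarged state is at most $(2L+1)\sup_s\sM|X(s)|^2$. Hence, with a constant $c$ that now depends on $\kappa$ and $h$,
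\[
J_N^0(u)\geq\Big(r+\epsilon-\frac cN\Big)\|u\|^2-c\,\E\Big[\one_{\mathcal B_N}\sup_s\sM|X(s)|^2\Big].
\]
If $\alpha=\infty$, the last expectation vanishes. Otherwise, by H\"older's inequality and \eqref{estp}, it is at most $c_p^{1/p}\,\PP(\mathcal B_N)^{1-1/p}\|u\|_\infty^2$. It suffices to choose $p$ with $(1-1/p)\alpha>\beta$.
\end{proof}

The opposite bound comes from the change of measure used in Sanov's theorem. The planner waits until time $t$ and acts only if the agents' pasts look like a sample from $\PP^\rho$.

\begin{proposition}\label{upper}
Let $(t,\rho)$ be a tilt, $r>\gamma_{t,\rho}$ and $\beta>\Ent(\rho)$. For all large $N$ there is $w\in\mathcal U_N$ with
\[
\|w\|_\infty\leq1,\qquad\|w\|^2\geq e^{-\beta N},\qquad J_N^0(w)\leq r\|w\|^2 .
\]
\end{proposition}

\begin{proof}
By density, there is a bounded $u\in\mathcal U^t$ with $\E^\rho\int_0^T|u|^2\ds=1$ and $J^0_{t,\rho}(u)<r$. Let $\check X$ be its state in {\bf Problem \ref{TP}}. Give agent $i$ the copy $u^i$. Let $X$ be the resulting homogeneous $N$-agent state, and $\ell_N$ the homogeneous social cost before taking expectations.

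Under $\mathbb Q:=(\prod_i\rho^i)\cdot\PP$, the paths $W^i$ are independent with law $\PP^\rho$. Thus $\nu:=\frac1N\sum_i\check X^i-\E^\rho[\check X]$ satisfies $\sup_s\E^{\mathbb Q}|\nu(s)|^2\leq c/N$. Estimate \eqref{est2} holds under $\mathbb Q$ for inputs that vanish before $t$. We apply it to $X-\check X$, whose inputs are $\bar A\nu$ and $\bar C\nu$. It follows that $\ell_N$ is within $cN^{-1/2}$ in $L^1(\mathbb Q)$ of an average of i.i.d.\ integrable variables with mean $J^0_{t,\rho}(u)$. By the law of large numbers,
\[
\ell_N\to J^0_{t,\rho}(u),\qquad\mathcal E(u)\to1,\qquad\frac1N\sum_i\log\rho^i\to\Ent(\rho)\qquad\text{in }L^1(\mathbb Q).
\]
Conditional expectations given $\mathcal F^N_t$ are the same under $\PP$ and $\mathbb Q$. So, for $\Ent(\rho)<\beta'<\beta$, the event
\[
F_N:=\Big\{\E[\ell_N-r\mathcal E(u)\,|\,\mathcal F_t^N]\leq0,\quad\E[\mathcal E(u)\,|\,\mathcal F_t^N]\geq\tfrac12,\quad\prod_i\rho^i\leq e^{\beta'N}\Big\}\in\mathcal F^N_t
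\]
satisfies $\mathbb Q(F_N)\to1$. Hence $\PP(F_N)\geq\frac12e^{-\beta'N}$ for large $N$.

The empirical mean commutes with multiplication by $\one_{F_N}$, so the state of $w:=\one_{F_N}u$ is $\one_{F_N}X$. Therefore $J^0_N(w)\leq r\|w\|^2$ and $\|w\|^2\geq\frac14e^{-\beta'N}$. Multiplying $w$ by a constant independent of $N$ gives $\|w\|_\infty\leq1$, and the claim follows for large $N$.
\end{proof}

\subsection{Convergence of Problem \ref{NP} to Problem \ref{MF}}\label{limit}

To pass from quadratic forms to values, we expand $J_N$ around independent copies of the mean-field optimum. This use of the adjoint equation is familiar from the convex case; see Carmona and Delarue \cite{CD}.

\begin{lemma}\label{expand}
Let $(\bar X,\bar u)$ be an optimal pair of {\bf Problem \ref{MF}}, and write $\bar u$ also for the family of copies $(\bar u^1,\dots,\bar u^N)$. Then for all $w\in\mathcal U_N$,
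\[
\big|J_N(\bar u+w)-V-J_N^0(w)\big|\leq c\,\big(N^{-1/2}\|w\|+N^{-1}\big).
\]
\end{lemma}

\begin{proof}
Let $f_x,f_y,f_u,g_x,g_y$ be the gradients of $f$ and $g$ along $(\bar X,\E[\bar X],\bar u)$. The linear mean-field BSDE
\[
\dd Y=-\big(A^\top Y+C^\top Z+f_x+\E[\eta]\big)\ds+Z\dw,\qquad Y(T)=g_x+\E[g_y],
\]
where $\eta:=\bar A^\top Y+\bar C^\top Z+f_y$, has a unique square integrable solution by the usual contraction argument \cite[Theorem 3.2]{XX}. By duality, the gradient of $J$ at $\bar u$ is $B^\top Y+D^\top Z+f_u$. So this process vanishes.

Let $X$ be the solution of \eqref{Nstate} under $\bar u+w$, and put
\[
e^i:=X^i-\bar X^i,\qquad\nu:=\sM\bar X-\E[\bar X],\qquad\bar e:=\sM X-\E[\bar X]=\sM e+\nu .
\]
Then $\E[\nu]=0$ and $\sup_s\E|\nu(s)|^2\leq c/N$. Moreover
\[
\dd e=(Ae+\bar A\bar e+Bw)\ds+(Ce+\bar C\bar e+Dw)\dw,\qquad e(0)=0 .
\]
Taylor's formula gives $J_N(\bar u+w)=V+\mathcal T_1+\mathcal T_2$, where
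\begin{align*}
\mathcal T_1&=\sE\Big[\int_0^T\big(\langle f_x,e\rangle+\langle f_y,\bar e\rangle+\langle f_u,w\rangle\big)\ds+\langle g_x,e(T)\rangle+\langle g_y,\bar e(T)\rangle\Big],\\
\mathcal T_2&=\sE\Big[\int_0^Tf^0(s,e,\bar e,w)\ds+g^0\big(e(T),\bar e(T)\big)\Big].
\end{align*}
By \eqref{est2}, $e$ is within $cN^{-1/2}$ in $L^2$ of the homogeneous state of $w$. This bounds $|\mathcal T_2-J_N^0(w)|$ as required. Next, It\^o's formula for $\langle Y^i,e^i\rangle$ and the identity $\E[\sM e]=\E[\bar e]$ give
\[
\mathcal T_1=\E\int_0^T\langle\sM\eta-\E[\eta],\bar e\rangle\ds+\E\langle\sM g_y-\E[g_y],\bar e(T)\rangle .
\]
In each product, the first factor is a centered i.i.d.\ average, with $L^2$-norm at most $cN^{-1/2}$. The second has $L^2$-norm at most $c(\|w\|+N^{-1/2})$.
\end{proof}

We can now state the result without a budget.

\begin{theorem}\label{main1}
Under {\bf Assumptions \ref{A1}} and {\bf\ref{A2}},
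\[
\lim_{N\to\infty}\gamma_N=\gamma(\infty).
\]
In particular, {\bf Problem \ref{NP}} is asymptotically solvable if and only if $\gamma(\infty)>0$. Moreover:
\begin{enumerate}
\item[(i)] If $\gamma(\infty)>0$, then {\bf Problem \ref{MF}} has a unique optimal control $\bar u$. For all large $N$, the functional $J_N$ has a unique minimizer $u_N^*$ in $\mathcal U_N$, and
\[
|V_N-V|+\big(J_N(\bar u)-V_N\big)+\|u_N^*-\bar u\|^2\leq\frac cN .
\]
\item[(ii)] If $\gamma(\infty)<0$, then $V_N=-\infty$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{lower} gives $\liminf_N\gamma_N\geq\gamma(\infty)$. Proposition \ref{upper} gives $\limsup_N\gamma_N\leq\gamma_{t,\rho}$ for every tilt. This proves the limit, and (ii) follows by scaling a control with $J_N^0<0$.

In case (i), $J$ is uniformly convex, and so is $J_N$ for large $N$. So the minimizers exist and are unique. By Lemma \ref{expand} and Young's inequality, for large $N$,
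\[
J_N(\bar u)\leq V+\frac cN,\qquad J_N(\bar u+w)\geq V+\frac{\gamma(\infty)}2\|w\|^2-\frac cN .
\]
Take $w=u_N^*-\bar u$ and use $V_N\leq J_N(\bar u)$.
\end{proof}

\begin{remark}
The order $1/N$ for the values cannot be improved. For $\dd X=u\ds+\dw$, $x=0$ and $J=\E\int_0^Tu^2\ds+(\E[X(T)])^2$, one has $V=0$ and $V_N=\log(1+T)/N$.
\end{remark}

\begin{remark}
Let $g^0=0$ and $f^0=-|\mathcal O(s)(x,y,u)|^2$, where $\mathcal O\in L^\infty_{\mathbb F}$ is an output matrix. Then $\sqrt{-\gamma_N}$ is the $L^2$-gain of the $N$-agent system from input to output. By Theorem \ref{main1}, it converges to the supremum of the gains of all tilted mean-field systems.
\end{remark}

We turn to finite budgets. When $\gamma(0)>0$, put
\[
\varepsilon(K):=\E\Big[\Big(\int_0^T|\bar u|^2\ds-K\Big)^+\Big],
\]
which tends to zero as $K\to\infty$.

\begin{theorem}\label{main2}
Let {\bf Assumptions \ref{A1}} and {\bf\ref{A2}} hold, and let $\alpha\in(0,\infty)$.
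\begin{enumerate}
\item[(i)] If $\gamma(\alpha)>0$, then for all large $N$ and all $0<K\leq e^{\alpha N}$,
\[
|V_N(K)-V|\leq c\,\big(N^{-1}+\varepsilon(K)\big).
\]
In particular $V_N(e^{\alpha N})\to V$.
\item[(ii)] If $\gamma(\alpha)<0$, then $V_N(e^{\alpha N})\to-\infty$.
\item[(iii)] If $\gamma$ has exactly one zero $\alpha_c$, and $0<\alpha_c<\alpha$, then
\[
\lim_{N\to\infty}\frac1N\log\big(-V_N(e^{\alpha N})\big)=\alpha-\alpha_c .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta\in(0,\infty)$. We claim that, for all large $N$ and all finite $K$, with $c$ independent of $K$,
\begin{align}
-c\big(N^{-1}+\varepsilon(K)\big)-4Ke^{-\beta N}\leq V_N(K)-V&\leq c\big(N^{-1}+\varepsilon(K)\big)&&\text{if }\gamma(\beta)>0,\label{pos}\\
V_N(K)&\leq c-c^{-1}Ke^{-\beta N}&&\text{if }\gamma(\beta)<0.\label{neg}
\end{align}

Suppose $\gamma(\beta)>0$. Let $\bar u+w_0$ be the family $\bar u$, switched off when its accumulated energy reaches $K$. This control meets the budget, and Jensen's inequality gives
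\[
\|w_0\|^2=\E[(\mathcal E(\bar u)-K)^+]\leq\varepsilon(K).
\]
Lemma \ref{expand} now yields the upper bound in \eqref{pos}.

Every control that meets the budget can be written as $\bar u+w_0+w$ with $\|w\|_\infty^2\leq4K$. By Lemma \ref{cont}, $\gamma$ is positive at some point to the right of $\beta$. So Proposition \ref{lower} provides $r>0$ with $J^0_N(w)\geq r\|w\|^2-4Ke^{-\beta N}$. The forms $J_N^0$ are bounded uniformly in $N$. Hence Lemma \ref{expand} gives
\[
J_N(\bar u+w_0+w)-V\geq r\|w\|^2-c\big(N^{-1/2}+\|w_0\|\big)\|w\|-c\big(N^{-1}+\|w_0\|^2\big)-4Ke^{-\beta N}.
\]
Minimizing the right-hand side over $\|w\|$ proves \eqref{pos}.

Suppose $\gamma(\beta)<0$. By Lemma \ref{cont}, there is a tilt with $\Ent(\rho)<\beta$ and $\gamma_{t,\rho}<0$. Take $w$ from Proposition \ref{upper} with some $r\in(\gamma_{t,\rho},0)$. Both controls $\pm\sqrt Kw$ meet the budget, and the average of their costs is
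\[
J_N(0)+KJ^0_N(w)\leq c+rKe^{-\beta N}.
\]
This proves \eqref{neg}.

By Lemma \ref{cont}, in case (i) we can use \eqref{pos} with some $\beta>\alpha$. In case (ii) we can use \eqref{neg} with some $\beta<\alpha$. For (iii), take $K=e^{\alpha N}$, and let $\beta\uparrow\alpha_c$ in \eqref{pos} and $\beta\downarrow\alpha_c$ in \eqref{neg}.
\end{proof}

\begin{remark}
If {\bf Problem \ref{MF}} is uniformly convex, then $\gamma(\alpha)>0$ for some $\alpha>0$ by Lemma \ref{cont}. Hence $V_N(K_N)\to V$ whenever $K_N\to\infty$ and $\log K_N=o(N)$, even if $V_N=-\infty$ for every $N$.
\end{remark}

\section{Two Examples}\label{examples}

We first compute the threshold in example \eqref{ex1}, for $\theta>0$. On $[1,2]$ the weight $G$ is known, and
\[
P(t)=\frac{G}{1+G(2-t)},\qquad H(t)=\frac1{1+G(2-t)},\qquad\Psi(t)=\frac{2-t}{1+G(2-t)} .
\]
Thus $\Psi(1)$ equals $1/4$ or $1/12$, with equal probabilities. For $t\leq1$ we have $\Psi(t)=\E_t[\Psi(1)]$, so $\Psi(0)=1/6$. Since $\mu(\psi)=1-\theta\psi$, Theorem \ref{criterion} gives
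\[
\gamma(0)>0\iff\theta<6,\qquad\gamma(\infty)>0\iff\theta<4 .
\]

Given a tilt, let $p:=\PP^\rho(W(1)>0)$. Then
\[
\E[\rho\Psi(t)]\leq\frac{1+2p}{12},\qquad\Ent(\rho)\geq\mathcal I(p):=p\log(2p)+(1-p)\log(2-2p).
\]
Both are equalities when $t=1$ and $\rho$ depends only on the sign of $W(1)$. Therefore, for $4<\theta<6$, the function $\gamma$ has the single zero
\[
\alpha_c=\mathcal I\Big(\frac6\theta-\frac12\Big).
\]
Take $\theta=9/2$, for instance. The solvability conditions $\bar G+\Psi(0)^{-1}>0$ and $\bar G+\E[G^{-1}]^{-1}>0$ of \cite[Theorem 3 and Proposition 2]{SXZ} both hold, since $\E[G^{-1}]^{-1}=33/7$. The values $V_N(e^{\alpha N})$ converge to $V$ for $0<\alpha<\mathcal I(5/6)\approx0.243$, and to $-\infty$ for $\alpha>\mathcal I(5/6)$.

The second example shows that for indefinite $\bar G$ it is not enough to check $\mu(\Psi(t))>0$ along every path. Let $n=m=2$ and $T=3$. Let $\chi$ be the indicator of an event of probability $1/5$ determined by $W(2)-W(1)$. Put $\Sigma:=\diag(\chi,1/5)$ if $W(1)>0$, and $\Sigma:=\diag(1/5,\chi)$ otherwise. Consider
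\[
\dd X=\one_{[2,3]}\Sigma^{1/2}u\ds,\qquad J(u)=\E\int_0^3|u|^2\ds-4\,\E[X_1(3)]\,\E[X_2(3)].
\]
Here $P=0$, $H=I_2$ and $\Psi(t)=\min\{1,3-t\}\,\E_t[\Sigma]$. Also $\mu(\diag(\psi_1,\psi_2))=1-2\sqrt{\psi_1\psi_2}$. One diagonal entry of $\Psi(t)$ is always at most $1/5$, and the other is at most $1$. Hence
\[
\mu(\Psi(t))\geq1-2/\sqrt5>0\qquad\text{for all }t,\text{ a.s.}
\]
However, $\mathcal C_\infty$ contains the midpoint $\frac35I_2$ of the two values $\diag(1,1/5)$ and $\diag(1/5,1)$ of $\Psi(2)$, and $\mu(\frac35I_2)=-1/5$. By Theorems \ref{criterion} and \ref{main1}, $V_N=-\infty$ for all large $N$. The planner exploits populations in which two different histories are mixed.

\section{Concluding Remarks}\label{conclude}

For indefinite LQ problems with coefficients driven by the individual noises, the function $\gamma$ connects the mean-field problem with the population. Its value at $0$ is the modulus of convexity of the mean-field problem, and its value at $\infty$ is the limit of the moduli of the $N$-agent problems. Where it is nonzero, its sign decides whether the mean-field value survives an exponential budget. For deterministic coefficients $\gamma$ is constant by Remark \ref{determ}, so the distinction does not arise.

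The following questions are not settled here.
\begin{enumerate}
\item We do not determine the behavior of the values in the critical case $\gamma(\alpha)=0$.
\item Our model has no common noise and no mean of the control. The proof of Proposition \ref{lower} uses the regularity of the mean state in time, which the mean control lacks.
\end{enumerate}

\end{document}
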